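\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Short Proofs of Graphical Conditions for Structural\\
Controllability and Accessibility of Drifted Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the five theorems of Wang, Li, Li, Petersen and Shi on drifted bilinear systems whose controlled terms are spanned by standard elementary matrices. Four of the theorems are sufficient conditions for structural controllability over $\SO(n)$ or $\SU(n)$, or for structural accessibility over $\GL^+(n)$. They involve connectivity, the sizes of the controlled components, self-loops and edge colors. The remaining one is a necessary and sufficient condition over $\SU(n)$ when the controlled graph is connected. All five are proved under their original hypotheses. Over the two compact groups, the half-turns generated by the controls allow one edge of the drift to be isolated by a single formula. Over $\GL^+(n)$, one bracket identity and a diagonal matrix with a dominant entry serve the same purpose. The condition on colors over $\SU(n)$ comes from a diagonal change of basis. Apart from the Lie algebra rank condition, only elementary matrix theory is used.
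\end{abstract}

\section{Introduction}

Graphs are a natural language for the controllability of interconnected systems. For linear dynamics, Lin's theory of structural controllability \cite{lin} decides from the positions of the free parameters whether some choice of their values gives a controllable system, and graphical tests are now common in the study of multi-agent networks \cite{rahmani}. For a bilinear system over a Lie group, the classical test is the Lie algebra rank condition \cite{js,sj}. A graphical criterion is then a statement about which patterns of matrices generate a given Lie algebra.

Without drift, the connection is direct, because the bracket of two elementary matrices corresponds to joining two edges. This underlies the results of Tsopelakos, Belabbas and Gharesifard \cite{tbg}, Zhang and Li \cite{zl}, and Cheng, Zhang and Li \cite{czl}, as well as a recent criterion of Kuznetsov and Pechen for $\su(n)$ \cite[Theorem 6]{kp}. A drift is harder to use, since all of its edges are tied together in one matrix. Wang, Li, Li, Petersen and Shi treated a fixed drift in \cite{wang-fixed}. In \cite{wang} they let the drift range over a zero pattern and obtained five theorems, over $\SO(n)$, $\GL^+(n)$ and $\SU(n)$. Their method follows iterated brackets through transitive and ``circumjacent'' closures of graphs. It takes sixteen lemmas, several of them imported from their earlier work, and a separate classification of driftless systems over $\SU(n)$. We know of no simpler treatment in the literature.

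In this paper, we derive all five theorems of \cite{wang} from four short lemmas. There are three ideas.
\begin{itemize}
\item A controlled edge generates a half-turn, which is a diagonal matrix of signs whatever the color of the edge. Conjugating by it and subtracting deletes entries of the drift without moving the others. Four such deletions isolate any drift edge between two components with at least three nodes. This replaces the closure operations and the induction on the number of components.
\item Over $\GL^+(n)$, a double bracket reduces the drift to at most two entries. A diagonal matrix with one dominant entry separates these two. Both accessibility theorems follow from this computation.
\item Over $\SU(n)$, the first idea forces the system Lie algebra to be either $\su(n)$ or a diagonal conjugate of $\so(n)$. The condition on self-loops and Red edges excludes the second case. No driftless classification and no induction on cycles is needed.
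\end{itemize}

The statements belong to \cite{wang}, and versions of the first two for a fixed drift are in \cite{wang-fixed}. The plan of first extracting a diagonal matrix from the drift in Theorem~\ref{thm3} is also from \cite{wang}. Our tools have their own history. Removing terms by averaging over conjugations is the principle of dynamical decoupling \cite{vkl}. Separating entries with diagonal matrices is the root space method of \cite{slc,altafini}; see \cite{chx} for a recent use in which the whole diagonal torus is available. Recording which elementary matrices are present is in the spirit of Borevich's nets \cite{borevich}. The diagonal change of basis is the switching of signed graphs, and our necessity argument is Harary's balance argument \cite{harary,zaslavsky}. The maximality of $\so(n)$ in $\su(n)$ is classical. Whatever we need of these ideas is proved below.

Section~\ref{sec:pre} fixes the graph terminology and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:results} states the theorems, numbered as in \cite{wang}, together with examples, and Section~\ref{sec:conc} concludes. The complete proofs form the Appendix.

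\section{Graph Theory Preliminaries}\label{sec:pre}

All graphs have the node set $\V=\{1,\dots,n\}$ with $n\ge2$. The union of two graphs of the same kind has the edges of both.

\subsection{Undirected and Directed Graphs}
An undirected graph has edges $\{j,k\}$ with $j\ne k$. Its \emph{components} are the maximal sets of nodes joined to each other by paths, and it is \emph{connected} if there is only one. A directed graph has arcs $(j,k)$, among which there may be \emph{self-loops} $(j,j)$. It is \emph{strongly connected} if a directed path leads from every node to every other. Its \emph{weakly connected components} are the components obtained by forgetting directions.

\subsection{Edge-colored Multigraphs}
Our multigraphs have Blue and Red edges between distinct nodes, and Green self-loops. Two nodes joined by both a Blue and a Red edge carry a \emph{multi-edge}. Connectivity and components take no account of color. As in \cite{wang}, a \emph{cycle} means a closed walk, and its edges are counted with multiplicity. In particular, a multi-edge gives a cycle with one Red edge.

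\section{Problem Definition}\label{sec:problem}

\subsection{Bilinear Control Systems over Lie Groups}
Let $\mathbf G$ be $\SO(n)$, $\SU(n)$, or the group $\GL^+(n)$ of real matrices with positive determinant, and let $\g$ be its Lie algebra. All Lie algebras are over $\R$. Given $\mathsf B_0,\dots,\mathsf B_m\in\g$, we study
\begin{equation}\label{sys}
\dot X(t)=\Big(\mathsf B_0+\sum_{r=1}^m u_r(t)\mathsf B_r\Big)X(t),\qquad X(t)\in\mathbf G,
\end{equation}
with real piecewise continuous inputs. The system is \emph{accessible} when the set attainable from the identity has nonempty interior, and \emph{controllable} when that set is $\mathbf G$.

We use the Lie algebra rank condition \cite{js,sj} in the following form. The system \eqref{sys} is accessible if and only if $\mathsf B_0,\dots,\mathsf B_m$ generate $\g$. When $\mathbf G$ is compact and connected, as $\SO(n)$ and $\SU(n)$ are, the same condition is equivalent to controllability.

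\subsection{Zero Patterns}
Fix two nonempty finite subsets $\g_\alpha=\{A_1,\dots,A_d\}$ and $\g_\beta$ of $\g$. The drift is taken from the \emph{rigid} pattern $\Sigma_{\rm r}(\g_\alpha)$ and the controlled terms from the \emph{free} pattern $\Sigma_{\rm f}(\g_\beta)$, where
\[
\Sigma_{\rm r}(\g_\alpha)=\Big\{\sum_{s=1}^d l_sA_s:\ l_1,\dots,l_d\in\R\setminus\{0\}\Big\},
\qquad
\Sigma_{\rm f}(\g_\beta)=\operatorname{span}_\R\g_\beta .
\]
Call $A\in\Sigma_{\rm r}(\g_\alpha)$ \emph{generic} if $\operatorname{Re}A_{jk}\neq0$ whenever $\operatorname{Re}[A_s]_{jk}\ne0$ for some $s$, and likewise for imaginary parts. Generic drifts exist. Indeed, for $A=\sum_s t^sA_s$ each requirement says that a nonzero polynomial does not vanish at $t$, so all but finitely many real $t$ will do.

\subsection{Structural Controllability}
\begin{definition}[\cite{wang}]
For the given patterns, the system \eqref{sys} is structurally controllable (accessible) if some choice of $m\geq1$, $\mathsf B_0\in\Sigma_{\rm r}(\g_\alpha)$ and $\mathsf B_1,\dots,\mathsf B_m\in\Sigma_{\rm f}(\g_\beta)$ makes it controllable (accessible).
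\end{definition}

Write $\LL(A)$ for the Lie algebra generated by $\{A\}\cup\g_\beta$. It contains every admissible controlled term, and we may use the elements of $\g_\beta$ themselves as the controlled terms. Hence structural accessibility, and over $\SO(n)$ and $\SU(n)$ also structural controllability, is equivalent to
\begin{equation}\label{goal}
\LL(A)=\g\quad\text{for some }A\in\Sigma_{\rm r}(\g_\alpha).
\end{equation}

\section{Main Results}\label{sec:results}

Let $E_{jk}$ denote the matrix units and $\ii$ the imaginary unit. For $j\ne k$ put
\[
B_{jk}=E_{jk}-E_{kj},\qquad C_{jk}=\ii(E_{jk}+E_{kj}),\qquad D_{jk}=\ii(E_{jj}-E_{kk}).
\]
For each group we recall from \cite{wang} a drift graph and a controlled graph. Their union is called the \emph{union graph}.

\subsection{Structural Controllability over $\SO(n)$}

Here $\g=\so(n)$ is the algebra of real skew-symmetric matrices. The set $\g_\alpha$ is arbitrary, and $\g_\beta\subseteq\{B_{jk}:j<k\}$.

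\begin{definition}
The drift graph has the edge $\{j,k\}$ when $[A_s]_{jk}\neq0$ for some $s$. The controlled graph has the edge $\{j,k\}$ when $B_{jk}\in\g_\beta$.
\end{definition}

\begin{theorem}\label{thm1}
Assume that the union graph is connected and that no component of the controlled graph has fewer than three nodes. Then \eqref{sys} is structurally controllable on $\SO(n)$.
\end{theorem}

\noindent{\bf Example 1.} Take $n=6$ and $\g_\beta=\{B_{12},B_{13},B_{45},B_{46}\}$, and let $A$ be any drift with $A_{14}\neq0$. The half-turn $T=e^{\pi B_{12}}$ equals $\diag(-1,-1,1,1,1,1)$. The matrix $\frac12(A-TAT^{-1})$ lies in $\LL(A)$ and retains just the edges of $A$ with exactly one end in $\{1,2\}$. Repeating this with $B_{13}$, $B_{45}$ and $B_{46}$ leaves $A_{14}B_{14}$, regardless of the other entries of $A$. The edge $\{1,4\}$ can therefore be used as if it were controlled. \hfill$\square$

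\subsection{Structural Accessibility over $\GL^+(n)$}

Here $\g=\gl(n)$ is the algebra of all real matrices, and $\g_\beta\subseteq\{E_{jk}:j,k\in\V\}$.

\begin{definition}
The drift graph has the arc $(j,k)$ when $[A_s]_{jk}\neq0$ for some $s$. The controlled graph has the arc $(j,k)$ when $E_{jk}\in\g_\beta$.
\end{definition}

\begin{theorem}\label{thm2}
Assume that
\begin{itemize}
\item[(i)] the weakly connected components of the controlled graph are all strongly connected, and each has two or more nodes;
\item[(ii)] the union graph is strongly connected;
\item[(iii)] the controlled graph has a self-loop.
\end{itemize}
Then \eqref{sys} is structurally accessible on $\GL^+(n)$.
\end{theorem}

If the entries of the drift can be chosen independently, the self-loop may belong to either graph.

\begin{theorem}\label{thm3}
Assume that $\g_\alpha$ consists of matrix units, that (i) and (ii) of Theorem~\ref{thm2} hold, and that the union graph has a self-loop. Then \eqref{sys} is structurally accessible on $\GL^+(n)$.
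\end{theorem}

\noindent{\bf Example 2.} Take $n=4$, $\g_\alpha=\{E_{11},E_{33},E_{23},E_{41}\}$ and $\g_\beta=\{E_{12},E_{21},E_{34},E_{43}\}$. The proof of Theorem~\ref{thm3} shows that the drift $4E_{11}+E_{33}+E_{23}+E_{41}$ gives an accessible system. The coefficients matter: the drift $E_{11}+E_{33}+E_{23}+E_{41}$ does not \cite[Example 7]{wang-fixed}. With that drift, all generators lie in the proper subalgebra $\{M:M^\top J+JM\in\R J\}$, where $J=B_{12}+B_{34}$. \hfill$\square$

\subsection{Structural Controllability over $\SU(n)$}

Here $\g=\su(n)$ is the algebra of traceless skew-Hermitian matrices. It is spanned by $\{B_{jk},C_{jk},D_{jk}:j<k\}$, and $\g_\beta$ is a subset of this spanning set. The set $\g_\alpha$ is arbitrary.

\begin{definition}
In the drift graph, distinct nodes $j,k$ are joined by a Blue edge when $\operatorname{Re}[A_s]_{jk}\ne0$ for some $s$, and by a Red edge when $\operatorname{Im}[A_s]_{jk}\ne0$ for some $s$. There is a Green self-loop at $j$ when $[A_s]_{jj}\neq0$ for some $s$. In the controlled graph, each $B_{jk}\in\g_\beta$ gives a Blue edge $\{j,k\}$, each $C_{jk}\in\g_\beta$ gives a Red edge $\{j,k\}$, and each $D_{jk}\in\g_\beta$ gives Green self-loops at $j$ and $k$.
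\end{definition}

\begin{theorem}\label{thm4}
Assume that the controlled graph is connected. For \eqref{sys} to be structurally controllable on $\SU(n)$, it is necessary and sufficient that the union graph contain a self-loop or a cycle whose number of Red edges is odd.
\end{theorem}

\begin{theorem}\label{thm5}
Assume that the controlled graph is disconnected and that
\begin{itemize}
\item[(i)] none of its components has fewer than three nodes;
\item[(ii)] the union graph is connected, and the drift graph is free of multi-edges;
\item[(iii)] the union graph contains a self-loop or a cycle whose number of Red edges is odd.
\end{itemize}
Then \eqref{sys} is structurally controllable on $\SU(n)$.
\end{theorem}

\noindent{\bf Example 3.} Take $n=6$ and the set $\g_\beta$ of Example 1. If $\g_\alpha=\{B_{14}+C_{25}\}$, the cycle $1,4,5,2,1$ has one Red edge and Theorem~\ref{thm5} applies. If instead $\g_\alpha=\{B_{14},C_{14}\}$, every drift has the form $zE_{14}-\bar zE_{41}$ with $z\ne0$. Put $u=z/|z|$ and $U=\diag(u,u,u,1,1,1)$. The map $M\mapsto U^*MU$ makes all generators real, so the system is not structurally controllable. Thus the assumption on multi-edges cannot be dropped from Theorem~\ref{thm5}. \hfill$\square$

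\section{Conclusions}\label{sec:conc}

We have reproved the five graphical conditions of \cite{wang} under their original hypotheses, without tracking iterated brackets on graphs. The proofs also explain those hypotheses. Three nodes in a component provide two pairs that meet in a prescribed node. Over $\GL^+(n)$, the self-loop provides a dominant diagonal entry. Over $\SU(n)$, a self-loop or an odd number of Red edges on a cycle prevents, in the settings of Theorems~\ref{thm4} and~\ref{thm5}, a diagonal change of basis from making the system real. Controlled graphs with smaller components are not treated here.

\section*{Appendix}

Let $\LL$ be a real Lie algebra of complex $n\times n$ matrices. Being finite dimensional, it is closed, and so
\begin{equation}\label{conj}
e^XMe^{-X}=\sum_{r\ge0}\frac{(\ad X)^r(M)}{r!}\in\LL\qquad\text{for all }X,M\in\LL .
\end{equation}

\subsection*{A. Proof of Theorem \ref{thm1}}

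For $j\ne k$ and $z\in\mathbb C$ put $F_{jk}(z)=zE_{jk}-\bar zE_{kj}$, so that $B_{jk}=F_{jk}(1)$ and $C_{jk}=F_{jk}(\ii)$. Say that $j$ and $k$ are \emph{linked} in $\LL$ if $F_{jk}(z)\in\LL$ for some $z\neq0$. After a real scaling we may take $|z|=1$. For distinct $j,k,l$,
\begin{equation}\label{trans}
F_{jk}(z)=F_{kj}(-\bar z),\qquad [F_{jk}(z),F_{kl}(y)]=F_{jl}(zy).
\end{equation}
Thus ``equal or linked'' is an equivalence relation on $\V$.

Let $P_{jk}M$ be the matrix that agrees with $M$ at the positions $(a,b)$ for which exactly one of the conditions $a\in\{j,k\}$ and $b\in\{j,k\}$ holds, and is zero elsewhere.

\begin{lemma}\label{cut}
If $j$ and $k$ are linked in $\LL$, then $P_{jk}M\in\LL$ for every $M\in\LL$.
\end{lemma}

\begin{proof}
Let $F=F_{jk}(z)\in\LL$ with $|z|=1$. Since $F^2=-(E_{jj}+E_{kk})$, the matrix $T=e^{\pi F}$ is diagonal, with $-1$ at $j$ and $k$ and $1$ elsewhere. Hence $P_{jk}M=\frac12(M-TMT^{-1})$, which lies in $\LL$ by \eqref{conj}.
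\end{proof}

\begin{lemma}\label{link}
Let $\g$ be $\so(n)$ or $\su(n)$, and let $A$ be generic. Suppose either that the controlled graph is connected, or that all its components have at least three nodes and the union graph is connected. Then any two distinct nodes are linked in $\LL(A)$.
\end{lemma}

\begin{proof}
Each equivalence class is a union of components of the controlled graph. Suppose there is more than one class. Then the controlled graph is disconnected, so every class has at least three nodes, and some edge of the union graph joins nodes $j,k$ of different classes. This edge is not controlled, so $A_{jk}\ne0$.

Choose distinct nodes $j,j',j''$ in the class of $j$ and distinct nodes $k,k',k''$ in the class of $k$. Then
\[
P_{jj'}P_{jj''}P_{kk'}P_{kk''}A=A_{jk}E_{jk}+A_{kj}E_{kj}=F_{jk}(A_{jk}).
\]
Indeed, the positions $(j,k)$ and $(k,j)$ survive all four maps. Conversely, a surviving position has one index in each of the two classes. One index then lies in $\{j,j'\}\cap\{j,j''\}=\{j\}$, and the other in $\{k,k'\}\cap\{k,k''\}=\{k\}$. By Lemma~\ref{cut}, $F_{jk}(A_{jk})\in\LL(A)$. So $j$ and $k$ are linked, a contradiction.
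\end{proof}

Under the hypotheses of Theorem~\ref{thm1}, take $A$ generic. All matrices in $\LL(A)$ are real, so Lemma~\ref{link} says that $\LL(A)$ contains every $B_{jk}$. This is \eqref{goal}. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{thm2}}

\begin{lemma}\label{dom}
Assume (i) and (ii) of Theorem~\ref{thm2}, and let $A$ be generic. If $\LL(A)$ contains a matrix $H=\diag(h_1,\dots,h_n)$ with
\begin{equation}\label{dominant}
|h_w|>\sum_{v\ne w}|h_v|\qquad\text{for some node }w,
\end{equation}
then $\LL(A)=\gl(n)$.
\end{lemma}

\begin{proof}
Write $j\to k$ if $j=k$ or $E_{jk}\in\LL(A)$. This relation is transitive, because $[E_{jk},E_{kl}]=E_{jl}$ for $j\neq l$. By (i), every node $j$ therefore has a \emph{partner} $j'\ne j$ with $j\to j'\to j$.

Let $R=\{j:w\to j\}$, and suppose $R\ne\V$. By (ii), the union graph has an arc $(j,k)$ with $j\in R$ and $k\notin R$. By transitivity this arc is not controlled, so $A_{jk}\ne0$. Put $l=k'$. Put $p=w$ if $j\ne w$, and $p=w'$ if $j=w$. Then $p,j\in R$ and $k,l\notin R$, the four nodes are distinct, one of them is $w$, and $E_{pj},E_{kl}\in\LL(A)$. Since $E_{pj}E_{kl}=E_{kl}E_{pj}=0$, the algebra $\LL(A)$ contains
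\[
N=[E_{pj},[A,E_{kl}]]=A_{jk}E_{pl}+A_{lp}E_{kj},
\]
and hence also
\[
[H,N]-(h_k-h_j)N=(h_p+h_j-h_k-h_l)A_{jk}E_{pl}.
\]
The coefficient on the right is nonzero by \eqref{dominant}. So $w\to p\to l$, contradicting $l\notin R$.

Thus $w\to j$ for every $j$. Transposing all matrices reverses all arcs and preserves the hypotheses, with the same $H$ and $w$. Hence also $j\to w$ for every $j$. By transitivity, $\LL(A)$ contains every $E_{jk}$ with $j\ne k$, and so every $[E_{jk},E_{kj}]=E_{jj}-E_{kk}$. These span the traceless matrices. Finally, $\operatorname{tr}H\neq0$ by \eqref{dominant}.
\end{proof}

For Theorem~\ref{thm2}, take $A$ generic and apply Lemma~\ref{dom} with $H=E_{ww}$, where $(w,w)$ is a controlled self-loop. \hfill$\square$

\subsection*{C. Proof of Theorem \ref{thm3}}

By Theorem~\ref{thm2} we may assume that the self-loop is in the drift graph, say $E_{ww}\in\g_\alpha$. Form $A$ by giving $E_{ww}$ the coefficient $n$ and every other element of $\g_\alpha$ the coefficient $1$. Then $A$ is generic, and its diagonal part $H$ satisfies \eqref{dominant}. By Lemma~\ref{dom} it suffices to show that $H\in\LL(A)$.

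Let $M\in\LL(A)$ and $a\ne b$. As above, (i) gives a partner $a'$ of $a$, so that $E_{aa'}$, $E_{a'a}$ and $B_{aa'}$ lie in $\LL(A)$. If $b=a'$, replace $M$ by $M-M_{ab}E_{ab}$. If $b\neq a'$, replace $M$ by $M-P_{aa'}M$. The new matrix lies in $\LL(A)$, by Lemma~\ref{cut} in the second case. It has the same diagonal as $M$, a zero at $(a,b)$, and a zero wherever $M$ had one. Starting from $A$ and doing this once for each off-diagonal position, we arrive at $H$. \hfill$\square$

\subsection*{D. Proof of Theorems \ref{thm4} and \ref{thm5}}

\begin{lemma}\label{real}
Let $\LL$ be a Lie subalgebra of $\su(n)$ in which any two distinct nodes are linked. Then either $\LL=\su(n)$, or $\LL=U\so(n)U^*$ for a unitary matrix $U=\diag(u_1,\dots,u_n)$.
\end{lemma}

\begin{proof}
Put $u_1=1$, and for $j\ge2$ choose $u_j$ with $|u_j|=1$ and $F_{j1}(u_j)\in\LL$. The algebra $\mathcal K=U^*\LL U$ contains $U^*F_{j1}(u_j)U=B_{j1}$ for all $j\geq2$. By \eqref{trans} it contains $\so(n)$. Since $\SO(n)=\exp\so(n)$, it is invariant under conjugation by $\SO(n)$, by \eqref{conj}.

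Suppose $\mathcal K\ne\so(n)$. Take an element of $\mathcal K\setminus\so(n)$ and subtract its real part. This gives $\ii S\in\mathcal K$ with $S$ real, symmetric, traceless and nonzero. After a conjugation by $\SO(n)$ we may assume $S=\diag(s_1,\dots,s_n)$, and then $s_j\ne s_k$ for some $j,k$. From $[\ii S,B_{jk}]=(s_j-s_k)C_{jk}$ we get $C_{jk}\in\mathcal K$. Conjugating by signed permutation matrices of determinant one gives every $C_{pq}$, and $[B_{pq},C_{pq}]=2D_{pq}$. Hence $\mathcal K=\su(n)$, and so $\LL=\su(n)$.
\end{proof}

\subsubsection*{D.1 Proof of Sufficiency for Theorems \ref{thm4} and \ref{thm5}}

Take $A$ generic and suppose $\LL(A)\ne\su(n)$. Lemmas~\ref{link} and~\ref{real} give $\LL(A)=U\so(n)U^*$. With $\sigma_j=u_j^2$, every $M\in\LL(A)$ therefore satisfies
\begin{equation}\label{phase}
M_{jj}=0,\qquad M_{jk}=\frac{\sigma_j}{\sigma_k}\,\overline{M_{jk}} .
\end{equation}
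The first relation, applied to $A$ and to $\g_\beta$, shows that the union graph has no self-loop. By the second, a nonzero real entry $M_{jk}$ forces $\sigma_j=\sigma_k$, and a nonzero purely imaginary one forces $\sigma_j=-\sigma_k$. So the controlled edges obey the rule
\begin{equation}\label{rule}
\sigma_j=\sigma_k\ \text{ on a Blue edge }\{j,k\},\qquad
\sigma_j=-\sigma_k\ \text{ on a Red edge }\{j,k\}.
\end{equation}

Next, each entry of $A$ is real or purely imaginary. In Theorem~\ref{thm5}, this holds because the drift graph has no multi-edges. In Theorem~\ref{thm4}, the controlled graph is connected, so \eqref{rule} gives $\sigma_j/\sigma_k=\pm1$ for all $j,k$, and \eqref{phase} gives $A_{jk}=\pm\overline{A_{jk}}$. Since $A$ is generic, $A_{jk}$ is thus nonzero and real on each Blue drift edge, and nonzero and purely imaginary on each Red one. Hence the drift edges obey \eqref{rule} as well.

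Following a cycle of the union graph that starts at $j$ and has $r$ Red edges, we find $\sigma_j=(-1)^r\sigma_j$. So $r$ is always even. As there is also no self-loop, the hypothesis is contradicted. Therefore $\LL(A)=\su(n)$. \hfill$\square$

\subsubsection*{D.2 Proof of Necessity for Theorem \ref{thm4}}

Suppose that the union graph, which is connected, has no self-loop and that each of its cycles has an even number of Red edges. For every $j$ choose a walk from $1$ to $j$. Put $u_j=1$ if this walk has an even number of Red edges and $u_j=\ii$ otherwise, and let $U=\diag(u_1,\dots,u_n)$. An edge $\{j,k\}$ and the two chosen walks form a cycle. Hence $u_j=u_k$ if the edge is Blue, and $u_j\ne u_k$ if it is Red.

Let $M\in\g_\alpha\cup\g_\beta$. Its diagonal is zero. For $j\neq k$, the entry $M_{jk}$ is real if $u_j=u_k$, and it has zero real part if $u_j\neq u_k$. In both cases $\bar u_jM_{jk}u_k$ is real, so $U^*MU\in\so(n)$. Thus $\LL(A)\subseteq U\so(n)U^*\ne\su(n)$ for every $A\in\Sigma_{\rm r}(\g_\alpha)$, and \eqref{goal} fails. \hfill$\square$

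\end{document}
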